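# Deep Convolutional Neural Networks with Zero-Padding: Exact Translation-Invariance at Optimal Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the exact representation of deep fully connected networks (DFCNs) by one-channel deep convolutional networks with zero-padding (eDCNNs). Han, Liu, Lin and Zhou represent a DFCN with $W$ weights by about $W/(s-1)$ layers of filter length $s$. They use one pooling operator and one free bias vector per fully connected layer, and their translation-invariance requires the pooling to know the translation. We first show that no pooling and a single scalar bias suffice. We then represent every translation-invariant DFCN exactly in an architecture that is invariant for all values of its parameters and is never told the translation. For even $s$ and DFCNs of constant width, both constructions have depth $(1+o(1))W/s$ as the width and depth grow. We prove that this is optimal, including the constant, even among eDCNNs with arbitrary bias vectors and pooling. As a consequence, we obtain almost optimal learning rates that do not depend on the input length.

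**Index Terms:** Deep learning, convolutional neural network, zero-padding, translation-invariance, learning theory

## 1 Introduction

The success of convolutional networks is usually attributed to the prior knowledge in their structure: a pattern is treated in the same way wherever it appears. A theory of these networks should therefore explain how much expressive power this structure costs. A natural test is to ask how large a convolutional network must be to reproduce a given fully connected one.

For one-channel networks with zero-padding, Zhou proved universality by factorizing long filters into short ones [2]. With downsampling, he represented any DFCN using at most eight times as many parameters [3]. The closest work to this paper is that of Han, Liu, Lin and Zhou [1, Theorem 2]. For $2\le s\le d$, they represent a DFCN with widths $d=d_0,d_1,\dots,d_L$ by an eDCNN with

$$\sum_{\ell=1}^L\Big\lceil \frac{d_{\ell-1}d_\ell}{s-1}\Big\rceil \tag{1}$$

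layers, $L$ location-based pooling operators, $L$ free bias vectors, and a scalar bias in each remaining layer. Wang and Lin [4] use max-pooling instead and derive almost optimal approximation and learning rates. Yang, Feng and Zhou [5] avoid pooling, but use six channels and simulate shallow networks.

Invariant architectures have mostly been studied with periodic convolutions. Petersen and Voigtlaender [6] use full-size filters and a number of channels that grows with the width. Li, Lin and Shen [7] prove $L^p$ universality with two channels or residual connections, without a size bound.

Three gaps remain in the theorem of [1]. First, its pooling operators and bias vectors depend on position, so the theorem does not isolate the power of convolution. Second, its invariance statement moves the pooling location together with the input. Different translates are thus processed by different networks, and the position of the pattern must be known. Third, there is no lower bound. This leads to three problems.

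⋄ (P1): Are pooling and biases needed to represent a DFCN?

⋄ (P2): Can one eDCNN be exactly translation-invariant and as expressive as a DFCN?

⋄ (P3): What is the smallest possible depth?

Our contributions are as follows.

• **Methodology.** We give a filter factorization that passes through ReLU layers without biases. We then show that the signal can carry its own position marker, which replaces pooling.

• **Representation.** One scalar bias and no pooling suffice for every DFCN (Theorem 1). Every invariant DFCN is represented by an architecture that is invariant for all parameter values (Theorem 2). For even $s$ and constant width, both depths match a lower bound asymptotically (Theorem 3). For three-tap filters, $s=2$, the optimal depth is half of (1).

• **Learning.** Empirical risk minimization over the invariant architecture achieves an almost optimal rate. Neither the exponent nor the constant depends on the input length (Theorem 4).

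Section 2 defines the networks. Sections 3 and 4 study zero-padding and global pooling. Section 5 contains the main results, Section 6 treats learning, and Section 7 concludes. Proofs are in the Appendix.

## 2 Fully Connected and Convolutional Networks

Let $\sigma(t)=\max\{t,0\}$, $\mathbb I^d=[0,1]^d$ and $[a:b]=\{a,\dots,b\}$. A DFCN with widths $d_0=d,d_1,\dots,d_L$ has the feature map

$$V(x)=\sigma\big(A^L\cdots\sigma(A^1x+b^1)\cdots+b^L\big),\qquad A^\ell\in\mathbb R^{d_\ell\times d_{\ell-1}}.$$

Write $\mathcal H_{d_1,\dots,d_L}$ for the set of functions $a_0+a\cdot V$. With $d_{L+1}=0$, put

$$W=\sum_{\ell=1}^L d_{\ell-1}d_\ell,\qquad N=\sum_{\ell=0}^L d_\ell,\qquad G=\max_\ell d_{\ell-1}d_\ell,$$

$$W^*=2\sum_{\ell\text{ odd}}d_\ell\max\{d_{\ell-1},d_{\ell+1}\}=W+\sum_{\ell\text{ odd}}d_\ell\,|d_{\ell+1}-d_{\ell-1}|.$$

Thus $W\le W^*\le 2W$. If all hidden widths equal $n\ge d$, then

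$$(L-1)n^2\le W\le W^*\le (L+1)n^2. \tag{2}$$

We identify a finitely supported sequence with the Laurent polynomial $\sum_jx_jz^j$. A vector in $\mathbb R^d$ occupies the indices $[1:d]$. Convolution with zero-padding is then multiplication, and translation is multiplication by $z^k$. The operations $\sigma$, $\min$, $\max$ and all inequalities act on coefficients. We write $\chi_S=\sum_{j\in S}z^j$ and $|x|=\sum_j|x_j|$.

Fix $s\ge2$ and let $\bar s=2\lfloor s/2\rfloor$. An eDCNN of depth $J$ is a composition of $J$ layers

$$\mathbb R^{d'}\ni x\mapsto\sigma(wx+\vec b)\in\mathbb R^{d'+s},\qquad \operatorname{supp}w\subset[0:s].$$

A layer has *scalar bias* $b$ if $\vec b=(b,\dots,b)$, and is *bias-free* if $\vec b=0$. Bias-free layers commute with translations and with multiplication by nonnegative numbers.

For $1\le p\le d$, let $X_{p,d}$ consist of the $x\in\mathbb I^d$ whose support lies in some $p$ consecutive indices. In particular, $X_{d,d}=\mathbb I^d$.

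**Definition 1.** A function $f$ is *translation-invariant* on $X_{p,d}$ if $f(z^kx)=f(x)$ whenever $x$ and $z^kx$ both belong to $X_{p,d}$.

The same function appears on both sides, unlike in [1, Theorem 2]. Below, $C$ denotes an absolute constant that may change between occurrences.

## 3 The Power of Zero-Padding without Biases

In [1]–[3], large biases keep the intermediate ReLUs linear while a long filter is applied factor by factor. Two negative end coefficients, which we call *guards*, achieve the same effect without biases.

**Lemma 1.** *Let $D\ge2$ be even and $\operatorname{supp}w\subset[1:D-1]$. For every sufficiently large $\lambda$, put $\tilde w=w-\lambda(1+z^D)$. There is a bias-free eDCNN of depth $\lceil D/\bar s\rceil$ that maps every $x\ge0$ to $\sigma(\tilde wx)$.*

The idea of ordering the factors so that partial products stay nonnegative comes from Barnard, Dayawansa, Pearce and Weinberg [8]. We prove the case needed here directly.

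A *step of length $D$* is a map $x\mapsto\sigma(z^k\tilde wx)$, with $\tilde w$ as in Lemma 1 and $k\in\mathbb Z$. A *program* is a composition of steps. On nonnegative inputs, and up to a fixed translation of the output, a program is a bias-free eDCNN with

$$\text{depth}\ \le\ \frac{\text{total length}}{\bar s}+\text{number of steps}. \tag{3}$$

Zero-padding also provides room for several channels inside one. A *circuit* with $k$ gates and radius $R\ge1$ is a map $x\mapsto u_k$, where

$$u_0=x,\qquad u_i=\sigma\Big(\sum_{j<i}w_{ij}u_j\Big),\qquad \operatorname{supp}w_{ij}\subset[-R:R].$$

**Proposition 1.** *For each such circuit there is a program with $k+1$ steps that outputs exactly $u_k$ for every $x\ge0$ whose support has diameter at most $R$. Its filters are supported in $[-C_kR:C_kR]$, where $C_k$ depends only on $k$.*

Minima, maxima, absolute values and medians of three terms can be written with $\sigma$. Hence any nonnegative expression built from boundedly many of these operations, sums, and filters of radius $O(R)$ is a circuit with $O(1)$ gates and radius $O(R)$. Every circuit to which we apply Proposition 1 has an absolutely bounded number of gates.

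## 4 The Role of Global Pooling in eDCNN

Bias-free networks are positively homogeneous, so some bias is necessary. However, a positive bias generally lets a network detect the padded boundary, an effect studied in [9]. The following fixed block avoids this. Let $\mathcal T$ consist of a layer with filter $-z$ and scalar bias $1$, followed by a layer with filter $1-z+z^2$ and scalar bias $-1$.

**Lemma 2.** *For every nonnegative vector $x$, of any length,*

$$\mathcal T(x)=z^2\sigma\big((1-z-z^{-1})\min\{x,1\}\big),$$

*where each entry of $x$ is capped at $1$. In particular, $\mathcal T(x)=z^2\min\{x,1\}$ if no two adjacent entries of $x$ are nonzero.*

Let $\mathcal I_{J,s}$ be the set of functions

$$h(x)=a_0+a_1\sum_j\Phi(x)_j+a_2\max_j\Phi(x)_j,\qquad \Phi=\Psi_2\circ\mathcal T\circ\Psi_1, \tag{4}$$

where $\Psi_1,\Psi_2$ are bias-free eDCNNs and $\Phi$ has depth at most $J$. The only parameters are the filters of $\Psi_1,\Psi_2$ and the numbers $a_0,a_1,a_2$.

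**Proposition 2.** *For all parameter values, (4) is translation-invariant on $\mathbb I^d$ for every $d$. Its value is unchanged when zeros are appended to the input.*

Both poolings in (4) are needed. Since $\Phi\ge0$ and $\Phi(0)=0$, either one alone gives only functions for which $h-h(0)$ never changes sign.

## 5 Performance of eDCNNs in Representing DFCNs

Our first theorem answers (P1).

**Theorem 1.** *Let $s\ge2$ and let $V$ be any DFCN feature map. There are an eDCNN $\Phi$ without pooling and indices $j_1,\dots,j_{d_L}$ such that*

$$\Phi(x)_{j_i}=V_i(x),\qquad x\in\mathbb I^d,\quad 1\le i\le d_L.$$

*The first layer has scalar bias $1$, all other layers are bias-free, and the depth is at most*

$$\frac{W^*+CN}{\bar s}+CL.$$

By homogeneity, the remaining bias cannot be removed. The location-dependent invariance of [1] is recovered by placing one location-based pooling in front of $\Phi$ to undo the known translation. Our main theorem answers (P2), where the translation is unknown.

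**Theorem 2.** *Let $s\ge2$, $1\le p\le d$ and $r=\lceil p/(d-p+1)\rceil$. For every $g\in\mathcal H_{d_1,\dots,d_L}$ there is an $h\in\mathcal I_{J,s}$ with*

$$J\le\frac{W^*+C(N+rG)}{\bar s}+CL \tag{5}$$

*such that, for every translation-invariant $f$ on $X_{p,d}$,*

$$\sup_{X_{p,d}}|h-f|\le(2r-1)\sup_{X_{p,d}}|g-f|. \tag{6}$$

*In particular, if $g$ is translation-invariant on $X_{p,d}$, then $h=g$ on $X_{p,d}$.*

We always have $r\le p$. If $2p\le d+1$, then $r=1$. In that case the depth is $O(W/s+L)$ for every architecture, and imposing exact invariance does not increase the approximation error.

Every continuous piecewise linear function is a DFCN [12]. Taking $p=d$ therefore describes the architecture completely.

**Corollary 1.** *The restrictions to $\mathbb I^d$ of the functions in $\bigcup_J\mathcal I_{J,s}$ are exactly the translation-invariant continuous piecewise linear functions.*

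For (P3) we allow a much larger class. A *pooled eDCNN with $k$ readout weights* has arbitrary bias vectors and any number of pooling operators. Each output of a pooling operator is zero, or the sum, average or maximum of a fixed set of coordinates. The network returns $a_0+\sum_{i=1}^ka_iy_i$, where $y_1,\dots,y_k$ are coordinates of its last stage. This allows the poolings of [1], [3], [4], and includes (4) with $k=2$.

**Theorem 3.** *Let $d\ge2$, $L\ge3$, $d_1\ge d+1$ and $d_2,\dots,d_L\ge4$. There is a translation-invariant feature map $V$ with these widths, and a sum $g$ of some of its components, with the following property. Every pooled eDCNN with $J$ convolutional layers and $k$ readout weights that equals $g$ on $X_{2,d}$ satisfies*

$$sJ+k\ \ge\ \sum_{\ell=3}^L(d_{\ell-1}-3)(d_\ell-3).$$

A network that has $V$ among its output coordinates yields $g$ after one sum pooling, so the bound applies to it with $k=1$. For constant width $n$, the right-hand side is $(L-2)(n-3)^2$. Combining this with (2) and Theorems 1 and 2 gives the following.

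**Corollary 2.** *Fix an even $s$ and $2\le p\le d$. Consider DFCNs of width $n$ and depth $L$, with $\min\{n,L\}\to\infty$. Both of the following equal $(1+o(1))W/s$:*

1. *the least depth at which eDCNNs reproduce all their feature maps;*
2. *the least $J$ for which $\mathcal I_{J,s}$ represents all those that are translation-invariant on $X_{p,d}$.*

*Allowing arbitrary bias vectors and intermediate pooling does not change either asymptotic value.*

In this regime, removing biases and intermediate pooling and imposing exact invariance cost nothing to leading order.

## 6 Performance of Invariant eDCNNs in Learning

Let $(x_i,y_i)_{i=1}^m$ be i.i.d. samples with $x_i\in X_{p,d}$ and $|y_i|\le M$, where $M\ge1$ and $m\ge2$. Assume that the regression function $f_*$ is translation-invariant. Assume also that its profile $v\mapsto f_*(v,0,\dots,0)$ lies in the unit ball of the Sobolev space $W^\alpha(L_\infty(\mathbb I^p))$, with $\alpha>0$.

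Let $f_m$ be a minimizer of the empirical squared error over $\mathcal I_{J,s}$, truncated to $[-M,M]$. As usual, we assume that a minimizer exists.

**Theorem 4.** *If $J=2+\lfloor(m/\log^2m)^{p/(4\alpha+2p)}\rfloor$, then*

$$\mathbb E\|f_m-f_*\|^2_{L^2(\mathbb P_X)}\le c\Big(\frac{\log^2m}{m}\Big)^{2\alpha/(2\alpha+p)},$$

*where $c$ depends only on $\alpha,p,s,M$.*

The positions of the patterns are not supplied to the estimator and may have any distribution. Every profile vanishing on the boundary of $\mathbb I^p$ defines an invariant function. The classical lower bound [15, Chapter 3] therefore shows that the exponent is optimal.

## 7 Conclusion

One-channel eDCNNs represent all DFCNs with a single scalar bias and no pooling. With a fixed two-layer block and global pooling, they represent exactly the translation-invariant continuous piecewise linear functions. For even $s$ and constant width, the optimal depth is $(1+o(1))W/s$.

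The leading constant remains open in two cases. For odd $s$ and constant width, it lies between $1/s$ and $1/(s-1)$. For irregular widths, $W^*$ can be as large as $2W$, so our depth bound can exceed (1). We have not optimized $C$ or bounded the size of the weights.

## Appendix: Proofs

**Proof of Lemma 1.** Put $\theta=\pi/D$. Then

$$1+z^D=\prod_{k=1}^{D/2}q_k,\qquad q_k=1+2\cos((2k-1)\theta)z+z^2.$$

For $n=2k<D$, the $q$-binomial theorem gives

$$q_1\cdots q_k=\prod_{j=0}^{n-1}\big(1+ze^{\mathrm i(2j-n+1)\theta}\big)=\sum_{l=0}^n z^l\prod_{j=1}^l\frac{\sin((n-j+1)\theta)}{\sin(j\theta)}.$$

All these coefficients are strictly positive.

The roots of $1+z^D$ are simple and nonreal. For large $\lambda$, the polynomial $1+z^D-w/\lambda$ is therefore a product of real monic quadratics close to the $q_k$. Their proper partial products still have positive coefficients.

Group consecutive factors, at most $\bar s/2$ at a time, into $\lceil D/\bar s\rceil$ filters, and multiply the last filter by $-\lambda$. For $x\ge0$, every ReLU before the last acts as the identity. The output is $\sigma(\tilde wx)$. ∎

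**Proof of Proposition 1.** Suppose that $y\ge0$ has support of diameter at most $P$ and that $\operatorname{supp}w\subset[-P:P]$. The supports of $z^{\pm(2P+1)}y$ are disjoint from that of $wy$. Adding guards at $\pm(2P+1)$ therefore leaves $\sigma(wy)$ unchanged. So it suffices to use arbitrary filters, provided filters and states have radius $O_k(R)$.

By translation, assume $\operatorname{supp}x\subset[0:R]$. Put $Z=z^{(4k+2)R}$. We consider sums $\sum_nZ^ny_n$ whose *blocks* $y_n$ are supported in $[-2kR:(2k+1)R]$. Different terms have disjoint supports, so $\sigma$ acts blockwise.

We construct states $Y_0,\dots,Y_k$ such that $Y_i$ has blocks indexed by $[0:M_i]$ and:

- the first and last blocks equal $x$;
- $u_0,\dots,u_i$ occur as blocks, at fixed indices $n_0,\dots,n_i$;
- every block lies between $0$ and $K_i\chi_{[-iR:iR]}x$, with $K_i$ independent of $x$.

Start with $Y_0=x$ and $M_0=n_0=0$. Given $Y_{i-1}$, write $M=M_{i-1}$ and apply $\sigma$ after the filter

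$$1+\sum_{j<i}w_{ij}Z^{2M+1-n_j}+Z^{3M+2}.$$

Its three parts produce blocks in the disjoint ranges $[0:M]$, $[M+1:3M+1]$ and $[3M+2:4M+2]$. The outer parts copy $Y_{i-1}$, and block $n_i=2M+1$ equals $u_i$. The domination property persists because $\operatorname{supp}w_{ij}\subset[-R:R]$. This gives $Y_i$, with $M_i=4M+2$.

Finally, put $M=M_k$ and $\psi=K_k\chi_{[-kR:kR]}$, and multiply $Y_k$ by

$$Z^{-n_k}-\psi\sum_{n=1}^{M}\big(Z^n+Z^{-M-n}\big).$$

The negative terms do not reach block $0$, which equals $u_k$. Each block with index $1\le|n|\le M$ receives at most $\psi x$ from the positive term. It also receives $-\psi x$ from the first or last block of $Y_k$. The remaining blocks receive nothing positive. Applying $\sigma$ leaves exactly $u_k$. ∎

**Proof of Lemma 2 and Proposition 2.** Let $x\in\mathbb R^{d'}$ be nonnegative and put $v=\min\{x,1\}$. The first layer gives $y_j=1-v_{j-1}\in[0,1]$ for $j\in[1:d'+s]$, padded by zeros. The second gives $\sigma(y_j-y_{j-1}+y_{j-2}-1)$.

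For $j\in[3:d'+s]$, this equals $\sigma(v_{j-2}-v_{j-1}-v_{j-3})$. For other $j$, both expressions vanish: one of $y_j,y_{j-2}$ is a padded zero, and $v_{j-2}=0$. This proves Lemma 2.

Consequently $\Phi$, viewed as a map of sequences, commutes with translations and does not depend on the input length. Its sum and maximum are therefore invariant, which proves Proposition 2. ∎

To prove Theorems 1 and 2, we use two tools.

*Superposition.* A program has *radius* $\rho$ on a family of inputs if its filters and all its states, including input and output, are supported in $[-\rho:\rho]$. Let $Y_\nu$ belong to that family, let $t_\nu\ge0$, and let the integers $k_\nu$ be more than $4\rho$ apart. Then the program acts termwise on $\sum_\nu t_\nu z^{k_\nu}Y_\nu$. Indeed, steps are homogeneous and commute with translations, and the terms have disjoint supports before every ReLU.

*Anchors.* Suppose $\operatorname{supp}Y\subset[0:R]$, $Y_0=1$ and $0\le Y\le2$. One gate extracts the *anchor*

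$$e=\sigma\big((1-2\chi_{[1:R]})Y\big)=z^0. \tag{7}$$

If an expression $v$ is uniformly bounded and supported in $[-R:R]$, then for large $\lambda$ the gate

$$v|_S:=\sigma\big(v-\lambda\chi_{[-R:R]\setminus S}\,e\big)$$

equals $\sigma(v)$ on $S$ and vanishes elsewhere.

We encode a nonnegative vector as $E(u)=1+\varepsilon\sum_{j\ge1}u_jz^j$. Only finitely many smallness conditions will be imposed on $\varepsilon>0$, so one value serves throughout. Filters may depend on $\varepsilon$, but their lengths do not.

The next lemma performs a matrix multiplication and erases the unwanted entries in the same step.

**Lemma 3.** *Let $I,O\subset\mathbb Z\setminus\{0\}$ be finite and nonempty, and put $I_0=I\cup\{0\}$ and $O_0=O\cup\{0\}$. Assume that*

*(a) $(o,i)\mapsto o-i$ is injective on $O_0\times I_0$;*

*(b) $o+i+i'\ne0$ for all $o\in O_0$ and $i,i'\in I$.*

*Let $A\in\mathbb R^{O\times I}$ have strictly negative entries, and let $b\in\mathbb R^O$ and $K>0$. For all small $\varepsilon$, one step of length at most $\operatorname{diam}O_0+2\max_{i\in I}|i|+3$ maps*

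$$1+\varepsilon\sum_{i\in I}u_iz^i\ \longmapsto\ 1+\varepsilon\sum_{o\in O}\sigma(Au+b)_oz^o,\qquad u\in[0,K]^I.$$

**Proof.** Let $R=\max_{i\in I}|i|$ and $Q=[\min O_0-R:\max O_0+R]$. By (a), we may set

$$w_0=1,\qquad w_{-i}=0,\qquad w_o=\varepsilon b_o,\qquad w_{o-i}=A_{oi}\qquad(i\in I,\ o\in O).$$

Set $w_k=-1$ elsewhere in $Q$. Add guards just outside $Q$, moving one outward by one position if needed to make the length even. Before the ReLU, the coefficient at $k$ is

$$w_k+\varepsilon\sum_{i\in I}w_{k-i}u_i.$$

This equals $1$ for $k=0$, and $\varepsilon(Au+b)_k$ for $k\in O$.

Now let $k\notin O_0$. All positive entries of $w$ lie in $O_0$, so every term is nonpositive unless $k\in O_0+I$. In that case $k\in Q$, and $k\notin-I$ by (b). Hence $w_k\le-\min\{1,\min_{o,i}|A_{oi}|\}$, while the positive terms total at most $\varepsilon K|I|\max\{1,\varepsilon\|b\|_\infty\}$. The coefficient is negative for small $\varepsilon$. ∎

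We now alternate between consecutive and widely spaced storage. This avoids spending layers on moving the outputs back together.

**Lemma 4.** *For all small $\varepsilon$, there is a program that maps $E(x)$ to $1+\varepsilon\sum_iV_i(x)z^{o_i}$ for all $x\in\mathbb I^d$. It has at most $CL$ steps, total length at most $W^*+CN$, and radius at most $CG$. The $o_i$ are fixed, distinct and nonzero, and $o_i=i$ if $L$ is even.*

**Proof.** Consider two consecutive layers

$$u\in\mathbb R^{n_0},\qquad v=\sigma(Au+b)\in\mathbb R^{n_1},\qquad u'=\sigma(A'v+b')\in\mathbb R^{n_2},$$

where $u\ge0$ and $|u|\le K$. Put $B=\max\{n_0,n_2\}+4$, $I=[1:n_0+1]$ and $I'=[1:n_2+1]$. Let $O$ consist of $n_1$ elements of

$$\{1+kB:\ 3\le|k|\le\lceil n_1/2\rceil+2\}.$$

Lemma 3 applies both from $I$ to $O$ and from $O$ to $I'$. Condition (a) holds because distinct points of $O_0$ are at least $B$ apart. In the first case, (b) holds because $2\le i+i'\le2n_0+2<|o|$ for $o\in O$. In the second, it holds because $j+o+o'\equiv j+2\not\equiv0\pmod B$ for $j\in[0:n_2+1]$ and $o,o'\in O$. Each step has length at most $(n_1+7)B$.

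Choose $\lambda>0$ larger than all entries of $A$ and $A'$. Below, $Y$ is the current state and $e$ is given by (7).

(i) The circuit

$$Y+\big(\varepsilon Kz^{n_0+1}e-\chi_{[1:n_0]}(Y-e)\big)\big|_{\{n_0+1\}}$$

maps $E(u)$ to $E(u,K-|u|)$.

(ii) We have

$$(Au+b)_i=\sum_j(A_{ij}-\lambda)u_j-\lambda(K-|u|)+(b_i+\lambda K).$$

All coefficients of the stored entries are negative. Lemma 3 therefore stores $v$ on $O$.

(iii) Choose $K'$ so large that

$$y_i=(A'v+b')_i+K'-\lambda|v|\quad(i\le n_2),\qquad y_{n_2+1}=K'-\lambda|v|$$

are always nonnegative. Their coefficients in $v$ are negative, so Lemma 3 produces $E(y)$.

(iv) Since $u'_i=\sigma(y_i-y_{n_2+1})$, the circuit

$$e+\big(Y-\chi_{[-n_2:-1]}\,(Y|_{\{n_2+1\}})\big)\big|_{[1:n_2]}$$

produces $E(u')$.

By Proposition 1, these stages use $O(1)$ steps, of total length $2n_1\max\{n_0,n_2\}+O(n_0+n_1+n_2)$ and radius $O(G)$. Apply them to layers $(1,2),(3,4),\dots$. If $L$ is odd, finish with (i) and (ii), taking $n_2=0$. Summing the lengths proves the lemma. ∎

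**Proof of Theorem 1.** Give the first layer the filter $\varepsilon z$ and scalar bias $1$. Up to translation, its output is $Y=\chi_{[0:d+s-1]}+\varepsilon x$. By (7), a circuit of radius $O(d+s)$ computes

$$Y-\chi_{[1:d+s-1]}e=E(x).$$

Apply Proposition 1 and Lemma 4, and multiply the last filter by $1/\varepsilon$. The depth bound follows from (3) and $s\le\frac32\bar s$. ∎

For Theorem 2, we first enlarge the input window so that approximate centering is enough. Put

$$\kappa=d-p+1,\qquad q=r\kappa+p-1,$$

so that $2p-1\le q\le2d$. For $u\in\mathbb R^q$, define vectors in $\mathbb R^d$ by

$$u^{(2j)}=(u_{j\kappa+1},\dots,u_{j\kappa+d}),\qquad 0\le j<r,$$

$$u^{(2j-1)}=(u_{j\kappa+1},\dots,u_{j\kappa+p-1},0,\dots,0),\qquad 1\le j<r.$$

These are $r$ windows and their consecutive overlaps. For a function $g$, set

$$\hat g(u)=\sum_{l=0}^{2r-2}(-1)^lg(u^{(l)}).$$

Note that $\hat g(0)=g(0)$. We also need an encoding with no adjacent nonzero entries:

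$$E'(u)=1+\varepsilon\sum_{j\text{ even}}u_jz^j+\varepsilon\sum_{j\text{ odd}}u_jz^{j+2q+1}.$$

**Lemma 5.** *(a) If $f$ is translation-invariant on $X_{p,d}$ and $u\in X_{p,q}$ is a translate of $x\in X_{p,d}$, then*

$$|\hat g(u)-f(x)|\le(2r-1)\sup_{X_{p,d}}|g-f|.$$

*(b) Let $g\in\mathcal H_{d_1,\dots,d_L}$ and $K=(2r-1)\max_{\mathbb I^d}|g|$. For all small $\varepsilon$, a program $\Pi$ maps $E'(u)$ to $1+\varepsilon(\hat g(u)+K)z$ for every $u\in\mathbb I^q$. It has at most $CL$ steps, total length at most $W^*+C(N+rG)$, and radius at most $CrG$.*

**Proof.** (a) The support of $u$ lies in an interval of $p$ indices starting in $[1:r\kappa]$. Hence some window $j^*\kappa+[1:d]$ contains it. For $j>j^*$ we have $u^{(2j)}=u^{(2j-1)}$, and for $j<j^*$ we have $u^{(2j)}=z^\kappa u^{(2j+1)}$. These terms cancel in $\hat f(u)$, leaving $f(u^{(2j^*)})=f(x)$. Every $u^{(l)}$ lies in $X_{p,d}$, so the triangle inequality gives the claim.

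(b) Append one or two layers of width one, so that $g+K$ is, on $\mathbb I^d$, a feature map of even depth. This increases $W^*$ by at most $2d_L$. Lemma 4 gives a program $E(x)\mapsto E(g(x)+K)$ of radius $\rho$, where we may take $q\le\rho\le CG$.

From $Y=E'(u)$, a circuit recovers

$$\varepsilon u=Y|_{[1:q]}+z^{-2q-1}\,Y|_{[2q+2:3q+1]}.$$

Multiply this by $\sum_lz^{5\rho l-\lceil l/2\rceil\kappa}$. Restrict the result to the union of the sets $5\rho l+[1:d]$ for even $l$ and $5\rho l+[1:p-1]$ for odd $l$. Adding $\sum_lz^{5\rho l}e$ gives $\sum_lz^{5\rho l}E(u^{(l)})$.

By superposition, the program from Lemma 4 turns this into

$$\sum_lz^{5\rho l}\big(1+\varepsilon(g(u^{(l)})+K)z\big).$$

A second circuit multiplies by $\sum_l(-1)^lz^{-5\rho l}$ and restricts to $\{0,1\}$. Since $\sum_l(-1)^l=1$ and $\hat g+K\ge0$, this is the required output. Both circuits have radius $O(rG)$, so Proposition 1 gives the bounds. ∎

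Rounding the center of mass would align the input, but it is discontinuous. Such obstructions, and the use of several alignments to overcome them, are studied in [10]. We use three roundings and take a median, adapting the device of [11] for removing exceptional regions. Since the filters are shared, the three copies pass through $\Pi$ simultaneously.

**Proof of Theorem 2.** The function $\hat g$ is continuous and piecewise linear with finitely many pieces. Hence there is a $\delta\in(0,1]$ such that

$$\hat g(tu)-g(0)=t\big(\hat g(u)-g(0)\big)\qquad(|u|\le\delta,\ 0\le t\le1). \tag{8}$$

Take $\varepsilon\le1$ small enough for Lemma 5, and such that $\varepsilon(\hat g+K)\le1$ and $\varepsilon|\hat g-g(0)|\le\frac12$ on $\mathbb I^q$. Let $\rho$ be a radius of $\Pi$ with $p\le\rho\le CrG$, and put $H=6\rho$.

We will take $a_0=g(0)$, so (6) holds at $x=0$. Fix a nonzero $x\in X_{p,d}$, and let $c=\sum_iix_i/|x|$. None of the filters below depends on $x$.

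*Step 1: three markers.* For $\nu=0,1,2$, put $\theta_\nu=(\nu-1)/3$ and define the sequence

$$B^\nu_k=\frac6\delta\,\sigma\Big(\frac12\sum_{|i-k|\le p}x_i-\Big|\sum_{|i-k|\le p}(i-k-\theta_\nu)x_i\Big|\Big).$$

This is a circuit of radius $p$. We claim that

$$B^\nu_k=\frac{6|x|}{\delta}\,\sigma\Big(\frac12-|c-k-\theta_\nu|\Big).$$

If $k$ lies in the convex hull of $\operatorname{supp}x$, both sums cover the whole support and the claim follows. Otherwise, the numbers $i-k-\theta_\nu$, for $i\in\operatorname{supp}x$, have one sign and modulus at least $2/3$. Both expressions then vanish.

Thus $B^\nu=\beta_\nu z^{k_\nu}$, where $\beta_\nu\ge0$ and $k_\nu$ is a nearest integer to $c-\theta_\nu$. Since $|k_\nu-c|<1$, the integer $k_\nu$ lies in the convex hull of the support. Therefore

$$|k_\nu-k_{\nu'}|\le p-1,\qquad x^\nu:=z^{p-k_\nu}x\in X_{p,q}.$$

Call $\nu$ *good* if $\operatorname{dist}(c-\theta_\nu,\mathbb Z)\le1/3$. The three points $c-\theta_\nu$ are equally spaced modulo $1$, so at least two indices are good. For a good index, $\beta_\nu\ge|x|/\delta$.

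*Step 2: three evaluations.* Let $S_0$ and $S_1$ be the even and odd elements of $[1:q]$. A circuit of radius $O(H)$ computes

$$\sum_{\nu=0}^2z^{\nu H}\Big(z^{-p}B^\nu+\varepsilon\min\{x,\chi_{S_0}z^{-p}B^\nu\}+\varepsilon z^{2q+1}\min\{x,\chi_{S_1}z^{-p}B^\nu\}\Big).$$

Let $\Psi_1$ be its bias-free realization. This sequence has no adjacent nonzero entries.

Put $t_\nu=\min\{\beta_\nu,1\}$ and $u^\nu=\min\{x^\nu/t_\nu,1\}\in\mathbb I^q$, with $u^\nu=0$ if $t_\nu=0$. Since $x\le1$, we have $\min\{x^\nu_j,\beta_\nu\}=t_\nu u^\nu_j$. By Lemma 2, the output of $\mathcal T$ is, up to translation,

$$\sum_\nu t_\nu z^{\nu H+k_\nu-p}E'(u^\nu).$$

The three anchor positions are more than $4\rho$ apart. Applying $\Pi$ therefore gives

$$Y=\sum_\nu t_\nu z^{\nu H+k_\nu-p}\big(1+\varepsilon(\hat g(u^\nu)+K)z\big).$$

Set $\gamma_\nu=t_\nu(\hat g(u^\nu)-g(0))$. For good $\nu$,

$$\gamma_\nu=\hat g(x^\nu)-g(0).$$

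Indeed, if $t_\nu=1$, then $u^\nu=x^\nu$. Otherwise $t_\nu=\beta_\nu\ge|x|/\delta$, so $u^\nu=x^\nu/t_\nu$ and (8) applies.

Let $\gamma$ be the median of $\gamma_0,\gamma_1,\gamma_2$. It lies between two good values, so Lemma 5(a) yields

$$|g(0)+\gamma-f(x)|\le(2r-1)\sup_{X_{p,d}}|g-f|. \tag{9}$$

*Step 3: reading out the median.* Put

$$F=Y-\big(1+\varepsilon(g(0)+K)\big)\,\sigma((1-z)Y).$$

The last factor retains exactly the anchors $t_\nu$. Hence the two coefficients of $F$ in the $\nu$-th term sum to $\varepsilon\gamma_\nu$. For $l=0,1,2$, define the convolutions

$$U^l_k=\sum_{\substack{|n|\le2\\ n\equiv l\ (\mathrm{mod}\ 3)}}\ \sum_{|i|\le p}F_{k+nH+i}.$$

Suppose $k\in\operatorname{supp}Y$ belongs to the $\nu$-th term. The windows $k+nH+[-p:p]$ are disjoint, and the one with $n=\nu'-\nu$ contains the $\nu'$-th term. Thus $(U^0_k,U^1_k,U^2_k)$ is a permutation of $(\varepsilon\gamma_0,\varepsilon\gamma_1,\varepsilon\gamma_2)$.

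Let $\mu=|Y|$ and $P=3H$, which exceeds the diameter of $\operatorname{supp}Y$. Define

$$T_k=\frac12\sum_{|i|<P}Y_{k+i}+\operatorname{med}(U^0_k,U^1_k,U^2_k),\qquad Y'_k=\min\Big\{Y_k,\ \sigma\Big(T_k-\sum_{0<i<P}Y_{k-i}\Big)\Big\}.$$

On $\operatorname{supp}Y$ we have $T_k=\tau:=\mu/2+\varepsilon\gamma$. Moreover $\tau\in[0,\mu]$, because $|\varepsilon\gamma_\nu|\le t_\nu/2\le\mu/2$. For every $k$, it follows that

$$Y'_k=\min\Big\{\tau,\sum_{i\le k}Y_i\Big\}-\min\Big\{\tau,\sum_{i<k}Y_i\Big\}.$$

Hence $|Y'|=\tau$ and $0\le Y'\le Y$.

The final output is $\Phi(x)=\chi_{[0:P-1]}Y+z^{2P}Y'$, which is a circuit in $Y$ of radius $O(H)$. Its two summands have disjoint supports, so

$$\max_j\Phi(x)_j=\mu,\qquad \sum_j\Phi(x)_j=\Big(P+\frac12\Big)\mu+\varepsilon\gamma.$$

Let $\Psi_2$ realize $\Pi$ followed by this circuit. Choose $a_1=1/\varepsilon$ and $a_2=-(P+\frac12)/\varepsilon$. Then $h(x)=g(0)+\gamma$, and (9) gives (6).

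The two circuits add $O(1)$ steps of length $O(rG)$ to $\Pi$, and $\mathcal T$ adds two layers. Now (3) gives (5). ∎

The lower bound counts independent slopes. It is related to the functional dimension of [13], but using slopes alone makes it insensitive to the number of biases.

**Proof of Theorem 3.** With $x_0=0$, the functions

$$\phi_1(x)=\sum_{i=1}^dx_i,\qquad \phi_2(x)=\sum_{i=1}^d\sigma(x_i-x_{i-1})$$

are translation-invariant on $\mathbb I^d$. They are linear in a first layer of $d+1$ neurons. Put $t_1=2\phi_2-1$ and $t_2=2(\phi_1-\phi_2)$. The inputs

$$x=\big((1+t_1)/2,\ t_2/2,\ 0,\dots,0\big)\in X_{2,d}$$

realize every $t\in[0,1]^2$. All later layers depend only on $t$, so $V$ is invariant. We work on this square.

In each layer $\ell\ge2$, two neurons carry $t_1,t_2$, and one carries the sum of all earlier neurons of the following kind. The other $d_\ell-3$ neurons are

$$v^\ell_i=\sigma\Big(t_{\iota(\ell)}-\tau_{\ell,i}+\sum_j\omega^\ell_{ij}v^{\ell-1}_j\Big).$$

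Here $\iota(\ell)$ is $1$ for odd $\ell$ and $2$ for even $\ell$. The thresholds $\tau_{\ell,i}\in(0,1)$ are all distinct, and the sum is absent for $\ell=2$. The function $g=\sum_{\ell,i}v^\ell_i$ is a sum of components of $V$. The number of weights $\omega^\ell_{ij}$ is

$$D=\sum_{\ell=3}^L(d_{\ell-1}-3)(d_\ell-3).$$

For each $(\ell,i,j)$, consider the four points

$$t_{\iota(\ell)}=\tau_{\ell,i}\pm\eta,\qquad t_{\iota(\ell-1)}=\tau_{\ell-1,j}\pm\eta,$$

with a fixed small $\eta>0$. At $\omega=0$, no $v$-neuron has zero pre-activation at these points. The pair $v^{\ell-1}_j,v^\ell_i$ takes all four activation states, while every other $v$-neuron keeps one state. The same patterns persist for all small $\omega$.

At each point, $\partial g/\partial t_{\iota(\ell-1)}$ is a sum over chains of active $v$-neurons in consecutive layers, starting in a layer of the same parity as $\ell-1$. Each chain contributes the product of its weights. The mixed difference over the four points retains only chains through both $v^{\ell-1}_j$ and $v^\ell_i$. It is therefore an integer polynomial

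$$\Delta^\ell_{ij}(\omega)=\omega^\ell_{ij}+\text{terms of degree at least two}.$$

For any nonzero rational polynomial $Q$, the polynomials $Q(\Delta(\omega))$ and $Q(\omega)$ have the same lowest homogeneous part. In particular, $Q\circ\Delta\neq0$. Choose $\omega$ small with algebraically independent entries. The $D$ numbers $\Delta^\ell_{ij}(\omega)$ are then algebraically independent over $\mathbb Q$.

Now suppose a pooled eDCNN equals $g$. Write its filters as $\lambda_l\hat w^l$, where one coefficient of $\hat w^l$ equals $1$. Let $\mathbb F$ be the field generated over $\mathbb Q$ by the other $sJ$ coefficients and the $k$ numbers $a_i\prod_l\lambda_l$.

Each point considered above has a neighborhood on which $g$ is affine. Shrinking layer by layer, we find a nonempty open subset on which every ReLU and every maximum of the eDCNN makes a fixed choice. On this subset, the chain rule shows that the partial derivatives lie in $\mathbb F$, whatever the biases are.

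Thus $\mathbb F$ contains every $\Delta^\ell_{ij}(\omega)$. Its transcendence degree is at most $sJ+k$, so $sJ+k\ge D$. ∎

**Proof of Theorem 4.** Constants $c$ depend only on $\alpha,p,s,M$. By Proposition 2, we may translate every input into $\mathbb I^p$ without changing $f_*$ or any member of $\mathcal I_{J,s}$.

By [14, Theorem 1], every function in the unit ball of $W^\alpha(L_\infty(\mathbb I^p))$ is uniformly approximated within $cL^{-2\alpha/p}$ by a DFCN of width $25p+31$ and depth $L$. Theorem 2 with $d=p$ converts this network at depth at most $cL$. Hence

$$\inf_{h\in\mathcal I_{J,s}}\ \sup_{X_{p,d}}|h-f_*|\le cJ^{-2\alpha/p}. \tag{10}$$

We bound the pseudo-dimension by the partition argument of [16]. Inserting identity filters, we may assume that $\Psi_1$ and $\Psi_2$ both have depth $J$. There are then $U=2J(s+1)+3$ parameters, and every layer has at most $n=p+(2J+2)s$ entries.

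Suppose $t\ge U$ inputs with thresholds are shattered. Partition the parameter space successively by the activation signs in each layer, by the pairwise comparisons in the last layer, and by the comparisons of outputs with thresholds. Each of these $2J+4$ stages involves, on each current cell, at most $tn^2$ polynomials of degree at most $2J+1$.

Any $k\ge U$ polynomials of degree at most $D$ in $U$ variables have at most $2(2ekD/U)^U$ binary sign patterns [16]. Therefore

$$2^t\le\Big(2\big(2etn^2(2J+1)/U\big)^U\Big)^{2J+4},$$

which gives $t\le cJ^2\log J$.

For $|y|\le M$, [15, Theorem 11.5] bounds the expected squared error of truncated least squares over a class $\mathcal F$ by

$$c\,\frac{(1+\operatorname{Pdim}\mathcal F)\log m}{m}+2\inf_{h\in\mathcal F}\|h-f_*\|^2_{L^2(\mathbb P_X)}.$$

With (10), this is at most $c\big(J^2\log J\log m/m+J^{-4\alpha/p}\big)$. The stated choice of $J$ completes the proof. ∎
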